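# Sharp Limits of Divide-and-Conquer Averaging in the Single-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Divide-and-conquer (DC) estimation splits $N$ observations into samples of size $n$ and averages the local estimators. For the single-index model (SIM), Wang, Zhang and Liang obtained root-$N$ normality of the index when $n\gg N^{5/8}$, and the optimal rate for the link when $n\gg N^{5/(2p+1)}$. We find the best exponents over all choices of local estimator. Let the dimension $d\ge2$ be fixed, let the link and the design density be unknown and Hölder of order $p>2$, and assume a nondegenerate link, a density bounded below on a ball, and bounded conditional error variance. An average can estimate the index with worst-case mean squared error $O(1/N)$ if and only if $n\gtrsim N^{d/\{2p(d+1)\}}$. When $n$ is of larger order, an average attains the least squares limit law. An average can estimate the link on an interior interval at the optimal rate if and only if $n\gtrsim N^{2/(2p+1)}$. The first threshold comes from a fact about a single sample: among index estimators with variance $O(1/n)$, the smallest worst-case bias has exact order $n^{-p(d+1)/d}$.

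*Key words and phrases:* Bias–variance trade-off; Distributed learning; Minimax lower bound; Number of machines; Single-index model

## 1. Introduction

In the SIM, the mean response is an unknown function of one unknown linear combination of the covariates. With pooled data, the index can be estimated at the parametric rate (Powell et al., 1989; Hristache et al., 2001) and the link at the univariate rate (Gaïffas and Lecué, 2007). The number of covariates appears in neither exponent.

When the data are spread over $s$ machines, the simplest strategy is to average local estimators. Averaging reduces variance but leaves bias unchanged, so $s$ must be restricted. Sufficient restrictions are known for parametric models (Zhang et al., 2013), partially linear models (Zhao et al., 2016) and binary response models (Chen et al., 2024). Shang and Cheng (2017) study the limit on $s$ for one particular estimator, the smoothing spline.

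For the SIM, Jiang and Peng (2023) use an iterative DC method. The closest work on one-shot averaging is Wang, Zhang and Liang (in press), hereafter WZL. They average spline least squares fits, and require $n\gg N^{5/(2p+1)}$ for the link and $n\gg N^{5/8}$ for the index (their Theorems 3 and 4). We ask how far these conditions can be weakened when the local estimator is arbitrary. We know of no earlier necessary condition for either problem.

Several of our tools come from earlier work. Iterated average derivatives over windows that are thin in the index direction are due to Hristache et al. (2001). That the bias of a plug-in functional can be a product of two approximation errors is known for series estimators (Newey, 1994; Newey and Robins, 2018). Taylor expansions evaluated on independent blocks are used by Koltchinskii and Li (2023). Our lower bounds are bias–variance inequalities in the sense of Low (1995) and Derumigny and Schmidt-Hieber (2023), and they perturb two nuisance functions together, as in Robins et al. (2009). The new ingredient is that the perturbations are ridge functions whose direction varies over the set that one machine cannot resolve.

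### 1.1 Our contributions

The following results hold under the assumptions of Section 2.2.

- We show that the smallest worst-case bias of an index estimator with variance $O(1/n)$ has order $n^{-p(d+1)/d}$. Thus the dimension, which is absent from the usual rates, governs the attainable bias.

- We replace the exponent $5/8$ by $d/\{2p(d+1)\}$, which is below $1/4$, and retain the least squares limit law. No local estimator permits a smaller exponent in the worst case. Neither does a smooth function of averaged statistics whose total local variance is $O(1/n)$.

- We replace the exponent $5/(2p+1)$ by $2/(2p+1)$ and prove that it is optimal. We also find the exact rate of averaging over a polynomial range beyond this threshold.

For $p=3$ and $d=5$, the exponents $5/8$ and $5/7$ become $5/36$ and $2/7$.

### 1.2 Organization

Section 2 constructs the local estimators and studies their averages. Section 3 gives the lower bounds, and Section 4 discusses their scope. All proofs are in the Appendix.

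### 1.3 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm. For $x\in\mathbb R^d$, put $x_*=(x_2,\dots,x_d)^\top$. Let $\Omega$ be the open unit ball and $I=[-1/2,1/2]$. The $C^p$ norm is the sum of the sup norms of the derivatives up to order $\lceil p\rceil-1$ and the Hölder seminorm, of exponent $p+1-\lceil p\rceil$, of the highest ones. For a random element $T$ of a separable Hilbert space, $\operatorname{Var}T=E\|T-ET\|^2$. Unless stated otherwise, the constants $c$, $C$ and those in $\lesssim$ and $\asymp$ depend only on $d$, $p$ and the constant $L$ below. Throughout,
$$
\gamma=p(d+1)/d,\qquad \ell=\lceil 3p\rceil\ge 2\gamma .
$$

## 2. Distributed Estimation by Averaging

### 2.1 Single-index model

Each of $s$ machines holds $n$ observations, and $N=sn$. The observations are independent copies of $(X,Y)$, where
$$
Y=m(X)+\varepsilon,\qquad m(x)=f\{\alpha(\tau)^\top x\},\qquad \alpha(\tau)=(1,\tau^\top)^\top .
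\tag{2.1}
$$
We abbreviate $\alpha=\alpha(\tau)$ and $U=\alpha^\top X$.

An *average* is a statistic $\bar T=s^{-1}\sum_{j=1}^sT_j$, where $T_j$ is any measurable function of the data on machine $j$ and of independent local randomization. The functions may depend on $j$, $n$ and $s$.

### 2.2 Assumptions

Fix $d\ge2$, $p>2$ and a constant $L$ that is sufficiently large in terms of $d$ and $p$. Let $\mathcal P$ be the class of laws (2.1) satisfying the following conditions.

(A1) $|\tau|\le L$, $\|f\|_{C^p(\mathbb R)}\le L$ and $\max_I|f'|\ge1/L$.

(A2) $X$ takes values in $\Omega$ and has a density $g$ with $\|g\|_{C^p(\Omega)}\le L$ and $g\ge1/L$ on $\Omega$.

(A3) $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le L$.

As in WZL, the link and the joint density have the same smoothness, and the errors need only two moments. Our regularity conditions otherwise differ somewhat from theirs. We bound $g$ itself from below, bound the error variance given all of $X$, and exclude flat links so that the index is identified uniformly. We also normalize the first coordinate of $\alpha$ rather than its length; see Remark 1.

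Put
$$
Z=f'(U)\{X_*-E(X_*\mid U)\},\qquad A=E(ZZ^\top),\qquad \Sigma=E(\varepsilon^2ZZ^\top).
$$
By (A1) and (A2), $A$ is positive definite. The matrix $A^{-1}\Sigma A^{-1}$ is the least squares covariance in Theorem 4 of WZL, written in our parametrization.

### 2.3 Estimation on each machine

**A local polynomial with thin windows.** Fix a closed ball $\Omega_0\subset\Omega$. The inputs are a trial index $t$ with $|t|\le L$, an aspect ratio $r$ with $n^{-1/2}\lesssim r\le1$, and a width $\lambda\le\lambda_*$. For each $j\ge0$ with $\lambda_j=2^j\lambda\le\lambda_*$, define
$$
\zeta_j(z)=\Big(\frac{\alpha(t)^\top z}{r\lambda_j},\frac{z_*}{\lambda_j}\Big),\qquad
B_j=\zeta_j^{-1}\big([-\tfrac12,\tfrac12]^d\big),\qquad k_j=n|B_j|=nr\lambda_j^d .
$$
The constant $\lambda_*\le1$ is small enough that $x+B_j\subset\Omega$ for all $x$ near $\Omega_0$. We require $k:=k_0\gtrsim1$.

Let $u_j(z)$ be the vector of monomials of degree at most $\ell$ in $\zeta_j(z)$, starting with the constant, multiplied by $1_{B_j}(z)$. Put
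$$
M_j(x)=\frac1{k_j}\sum_{i=1}^n(u_ju_j^\top)(X_i-x),\qquad M^\circ=\frac1{|B_j|}\int u_ju_j^\top .
$$
The matrix $M^\circ$ is positive definite and depends only on $d$ and $\ell$. Call scale $j$ *good at $x$* if $M^\circ/(2L)\le M_j(x)\le2LM^\circ$. Let $\mathcal E_j(x)$ be the event that $j$ is the first good scale, and define
$$
W_{ij}(x)=1_{\mathcal E_j(x)}\,k_j^{-1}e_1^\top M_j(x)^{-1}u_j(X_i-x),\qquad
\hat m(x)=\sum_{i,j}W_{ij}(x)Y_i .
$$

**Lemma 1.** *Let $P\in\mathcal P$ and $\delta=\lambda(r+|t-\tau|)$. For a smooth function $\phi$ supported in $\Omega_0$, define $R$ by*
$$
\int\phi\,(\hat m-m)=\frac1n\sum_{i=1}^n\frac{\phi(X_i)}{g(X_i)}\varepsilon_i+R .
$$
*The following bounds hold, with constants that may also depend on $\Omega_0$ and $\phi$.*

*(a) For $x\in\Omega_0$,*
$$
|E\hat m(x)-m(x)|\lesssim\delta^p+e^{-c\sqrt n},\qquad E\{\hat m(x)-m(x)\}^2\lesssim k^{-1}+\delta^{2p}+e^{-c\sqrt n}.
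$$

*(b) $ER^2\lesssim(k^{-1}+\lambda^2)/n+\delta^{2p}+e^{-c\sqrt n}$.*

*(c) $|ER|\lesssim k^\ell\delta^{2p}+e^{-c\sqrt n}$.*

Part (c) says that integration squares the pointwise bias bound, even when the smallest window holds only a bounded number of points on average. This is what allows thresholds without logarithmic factors.

**Average derivatives.** Choose $w_1,w_2,\ldots\in C_c^\infty(\Omega)$ whose span is dense in $C_c^\infty(\Omega)$ for the $C^1$ norm. Let the first $q_0$ be narrow probability densities centered on a fine grid of $I\times\{0\}$. For $q\ge q_0$, let $V=(V_1,V_*)$ be the $q\times d$ matrix with first column $V_1$ and rows
$$
-\int m\,\nabla w_l^\top=\Big\{\int w_l(x)f'(\alpha^\top x)\,dx\Big\}\alpha^\top,\qquad l\le q .
$$
Then $V_*=V_1\tau^\top$. Since $f'$ is Lipschitz, (A1) gives $|V_1|\ge1/(2L)$ for a suitable grid and width depending only on $d$ and $L$. Let $\hat V$ be the estimator obtained by replacing $m$ with $\hat m$ on the left.

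Put $H(V)=I_{d-1}\otimes V_1$. For a positive definite matrix $G$, define
$$
\Gamma_G(V)=\{H(V)^\top G^{-1}H(V)\}^{-1}H(V)^\top G^{-1},\qquad \Phi_G(V)=\Gamma_G(V)\operatorname{vec}V_* .
$$
At the true $V$, we have $\Phi_G(V)=\tau$ for every $G$. We multiply $\Phi_G$ by a smooth cutoff that equals one near all possible true values and has compact support in $\{V_1\neq0\}$. Each of its derivatives is then bounded, uniformly over compact sets of positive definite $G$.

Let $\partial_a^\tau=\partial_{a+1}-\tau_a\partial_1$ for $a<d$, and let $\psi$ be the vectorization of the matrix $(-\partial_a^\tau w_l/g)_{l,a}$. The weight we aim for is $G_q=E\{\psi\psi^\top(X)\}+q^{-1}\mathrm{Id}$.

**Lemma 2.** *Fix $q\ge q_0$. For large $n$ there are estimators $\tilde\tau$, $\tilde V$ and $\tilde G$ such that $|\tilde\tau|\le L$, $\tilde G$ lies in a fixed compact set of positive definite matrices, and, uniformly over $\mathcal P$,*
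$$
E|\tilde\tau-\tau|^{2\ell}+E|\tilde V-V|^{2\ell}\le C_qn^{-\ell},\qquad E|\tilde G-G_q|^2\to0 .
$$

**The local index estimator.** Split the local sample into $\ell+1$ equal blocks, discarding at most $\ell$ observations. Compute $\tilde\tau,\tilde V,\tilde G$ on the first block. On the others compute $\hat V^{(1)},\dots,\hat V^{(\ell)}$, using $t=\tilde\tau$, $r=n^{-1/2}$ and a fixed value of $k$. Set
$$
T^\circ=\sum_{j=0}^{\ell}\frac1{j!}D^j\Phi_{\tilde G}(\tilde V)\big[\hat V^{(1)}-\tilde V,\dots,\hat V^{(j)}-\tilde V\big].
\tag{2.2}
$$
Let $\hat\tau$ be the mean of $T^\circ$ over the $\ell+1$ cyclic rotations of the blocks.

**Theorem 1.** *For each $q\ge q_0$ there are constants $k$, $C_q$ and $n_q$ such that, for $n\ge n_q$ and all $P\in\mathcal P$,*
$$
|E\hat\tau-\tau|\le C_qn^{-\gamma},\qquad
nE\Big|\hat\tau-\tau-\frac1n\sum_{i=1}^n\psi_q(X_i)\varepsilon_i\Big|^2\le\frac1q .
$$
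*Here $\psi_q=\Gamma_{G_q}(V)\psi$ is bounded by $C_q$. For each $P\in\mathcal P$, $E|\psi_q(X)-A^{-1}Z|^2\to0$ as $q\to\infty$.*

### 2.4 Aggregation of the local estimators

For the link, put
$$
h=\max\big\{N^{-1/(2p+1)},\ (Nn^{(d-1)/2})^{-1/(2p+d)}\big\}.
\tag{2.3}
$$
The first entry is the maximum exactly when $n\ge N^{2/(2p+1)}$. Each machine computes $\tilde\tau$ from half of its data. From the other half it computes $\hat f(u)=\hat m(u,0,\dots,0)$ for $u\in I$, using $t=\tilde\tau$, $r=\max(h,n^{-1/2})$ and $\lambda=\lambda_*h/r$.

**Theorem 2.** *If $N\le n^{\gamma+1}$, there is an average $\bar f$ with*
$$
\sup_{P\in\mathcal P}E\|\bar f-f\|_{L^2(I)}^2\lesssim h^{2p}.
$$

For the index, we average the estimators of Theorem 1.

**Theorem 3.** *(i) For all $n$ and $s$, there is an average $\bar\tau$ with*
$$
\sup_{P\in\mathcal P}E|\bar\tau-\tau|^2\lesssim N^{-1}+n^{-2\gamma}.
$$
*(ii) Along any sequence with $n\gg N^{d/\{2p(d+1)\}}$, there are averages such that, for every $P\in\mathcal P$,*
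$$
\sqrt N(\bar\tau-\tau)\to\mathcal N(0,A^{-1}\Sigma A^{-1})\quad\text{in distribution}.
$$

In Theorem 3 each machine sends $d-1$ numbers once. The number of machines may be of order $n^{2\gamma-1}$ in part (i), and of any smaller order in part (ii). The condition of WZL corresponds to $s=o(n^{3/5})$.

## 3. Lower Bounds for Averaging

### 3.1 The link function

**Theorem 4.** *For all $n$ and $s$, every average $\bar f$ with values in $L^2(I)$ satisfies*
$$
\sup_{P\in\mathcal P}E\|\bar f-f\|_{L^2(I)}^2\gtrsim N^{-2p/(2p+1)}+\big(Nn^{(d-1)/2}\big)^{-2p/(2p+d)} .
$$

The right side has order $h^{2p}$, so Theorem 2 is sharp throughout its range. For bounded $n$, the lower bound is the rate of unrestricted $d$-dimensional regression.

### 3.2 The index parameter

The main inequality concerns a single sample.

**Theorem 5.** *There are constants $C_0,c_1,c>0$ with the following property. Let $T$ be a statistic of $n$ observations with values in a separable Hilbert space, and suppose that $\operatorname{Var}_PT\le v/n$ on $\mathcal P$ for some $v\ge1$. Let $\Psi$ be a real function on that space whose derivative has norm at most one and is $\Lambda$-Lipschitz. Put $K=C_0(vn^{(d+1)/2})^{1/d}$. If $\Lambda v\le c_1K$, then*
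$$
\sup_{P\in\mathcal P}|\Psi(E_PT)-\tau_1|\ge cK^{-2p}.
$$

For real $T$ and $\Psi$ the identity, we have $\Lambda=0$, and variance $O(1/n)$ forces a worst-case bias of order at least $n^{-\gamma}$. Theorem 1 attains this order.

The exponent has a simple interpretation. If the link and the design both oscillate along the index at frequency $K$ with amplitude $K^{-p}$, their product imitates a shift of order $K^{-2p}$ in the index. One machine knows the index only to within $n^{-1/2}$, so it must guard against about $K(K/\sqrt n)^{d-1}$ frequency vectors. Without inflating its variance, it can guard against about $n$. The two counts agree at $K=n^{(d+1)/(2d)}$.

**Theorem 6.** *(i) For all $n$ and $s$, every average $\bar\tau$ satisfies*
$$
\sup_{P\in\mathcal P}E|\bar\tau-\tau|^2\gtrsim\frac1N\Big\{1+\Big(\frac N{n^{2\gamma}}\Big)^{d/(4p+d)}\Big\}.
$$
*(ii) Fix $\Lambda\ge1$. Let $\bar T$ be an average with values in a separable Hilbert space, with $\operatorname{Var}_PT_j\le\Lambda/n$ on $\mathcal P$. Let $\Psi$ be an $\mathbb R^{d-1}$-valued map whose derivative is bounded by $\Lambda$ and $\Lambda$-Lipschitz. The space and the map may depend on $n$ and $s$. If $n\to\infty$ and $N/n^{2\gamma}\to\infty$, then $\sqrt N|\Psi(\bar T)-\tau|\to\infty$ in probability along some sequence of laws in $\mathcal P$.*

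Part (ii) covers devices such as renormalizing an averaged direction or weighting by local Hessians, provided that the variance condition holds and denominators are smoothly truncated away from zero. Combining Theorems 2, 3, 4 and 6 gives the two thresholds.

**Corollary 1.** *Let $N\to\infty$. Uniformly over $\mathcal P$:*

*(i) some average estimates $\tau$ with mean squared error $O(N^{-1})$ if and only if $n\gtrsim N^{d/\{2p(d+1)\}}$;*

*(ii) some average estimates $f$ with mean squared $L^2(I)$ error $O(N^{-2p/(2p+1)})$ if and only if $n\gtrsim N^{2/(2p+1)}$.*

The link therefore always needs the larger local sample. The sufficient conditions of WZL are in the opposite order when $p>7/2$.

**Remark 1.** The lower bounds use only Gaussian errors and small perturbations of a linear model with uniform design. They also hold in the unit-length parametrization of WZL, where the targets are $\tau/|\alpha|$ and $u\mapsto f(|\alpha|u)$. The two changes needed are given at the end of the Appendix.

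## 4. Discussion

We have determined, up to constants, the local sample sizes at which averaging stops attaining the pooled rates over $\mathcal P$. The exact risk of averaging remains open for the index when $N\gg n^{2\gamma}$ and for the link when $N\gg n^{\gamma+1}$. In those ranges we prove only lower bounds.

Because local randomization is allowed, the lower bounds apply to averages of differentially private estimators. They do not cover arbitrary one-shot protocols or several rounds of communication. Our estimators are not private, require $p$ and $L$ to be known, and use heavy sample splitting. They establish attainability, and a practical version would need further work.

## Appendix

### S1. Proofs for Section 2

#### S1.1 Proof of Lemma 1

On $\mathcal E_j(x)$, the window $x+B_j$ contains at most $2Lk_j$ points. Hence, for every polynomial $\pi$ of degree at most $\ell$,
$$
|W_{ij}(x)|\lesssim\frac{1_{B_j}(X_i-x)}{k_j},\qquad
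\sum_i|W_{ij}(x)|\lesssim1_{\mathcal E_j(x)},\qquad
\sum_iW_{ij}(x)\pi(X_i-x)=\pi(0)1_{\mathcal E_j(x)} .
\tag{S1.1}
$$
Suppose that at most $\ell+1$ design points are fixed arbitrarily, and that the others are independent with density between $1/L$ and $L$ on $x+B_j$. The fixed points change $M_j(x)$ by $O(1/k_j)$. Bernstein's inequality, applied to each entry, therefore gives
$$
\Pr(\text{scale }j\text{ is not good at }x)\lesssim e^{-ck_j}.
\tag{S1.2}
$$
Thus $\mathcal E_j(x)$ has probability $O(e^{-ck_j})$ for $j\ge1$. The last scale has $k_j\gtrsim\sqrt n$, so the probability that no scale is good is $O(e^{-c\sqrt n})$.

*Part (a).* For $z\in B_j$ we have $|\alpha^\top z|\lesssim2^j\delta$. By Taylor's theorem for $f$ and (S1.1), the bias of $\hat m(x)$ given the design is $O\{(2^j\delta)^p\}$ on $\mathcal E_j(x)$. It is at most $L$ if no scale is good. Its second moment is therefore $O(\delta^{2p}+e^{-c\sqrt n})$. The conditional variance is $O(1/k)$ by (S1.1) and (A3). This proves (a).

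*Part (b).* Put $a_i=\sum_j\int\phi W_{ij}$. Then $R$ is the integral of $\phi$ against the conditional bias, plus
$$
\sum_i\Big\{a_i-\frac{\phi(X_i)}{ng(X_i)}\Big\}\varepsilon_i .
$$
It suffices to show that $E\{na_1-\phi(X_1)/g(X_1)\}^2\lesssim k^{-1}+\lambda^2$. We have
$$
na_1=\sum_j\frac1{|B_j|}\int_{B_j}\phi(X_1-z)\,k_jW_{1j}(X_1-z)\,dz .
$$
Condition on $X_1$. By (S1.1) and (S1.2), the terms with $j\ge1$ have total $L^2$ norm $O(e^{-ck})$.

For $j=0$ and $x=X_1-z\in\Omega_0$, the matrix $M_0(x)$ differs from $g(X_1)M^\circ$ by $O(k^{-1/2}+\lambda)$ in $L^2$. Also $\phi(x)=\phi(X_1)+O(\lambda)$. Using (S1.2) once more, the integrand equals
$$
\frac{\phi(X_1)}{g(X_1)}\,e_1^\top(M^\circ)^{-1}u_0(z)
$$
up to $O(k^{-1/2}+\lambda)$ in $L^2$. The same holds if $x\notin\Omega_0$, since then $\phi(x)=0$ and $\phi(X_1)=O(\lambda)$. The mean of $u_0$ over $B_0$ is $M^\circ e_1$, so the displayed expression has mean $\phi(X_1)/g(X_1)$ over $B_0$. This proves (b).

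*Part (c).* For $z\in B_j$, define the expected kernel
$$
\kappa_j(x,z)=ng(x+z)\,E\{W_{1j}(x)\mid X_1=x+z\}.
$$
By (S1.1),
$$
ER=\sum_j\int_{B_j}\int\phi(x)\kappa_j(x,z)\{m(x+z)-m(x)\}\,dx\,dz+O(e^{-c\sqrt n}),
\tag{S1.3}
$$
and
$$
\int_{B_j}\kappa_j(x,z)(\alpha^\top z)^l\,dz=0,\qquad1\le l\le\ell .
\tag{S1.4}
$$

We first show that $\kappa_j$ inherits the smoothness of $g$:
$$
\|\phi\,\kappa_j(\cdot,z)\|_{C^p}\lesssim b_j/|B_j|,\qquad b_0=k^\ell,\quad b_j=k_j^\ell e^{-ck_j}\ \ (j\ge1).
\tag{S1.5}
$$
The boxes are nested. Hence $W_{1j}(x)$ is a function of those offsets $X_i-x$ that fall in $B_j$, and this function does not depend on $x$.

For $\theta\in L^\infty(B_j)$, let $\nu_\theta$ have density $\theta$ on $B_j$ and mass $1-\int\theta$ at an extra point representing the complement of $B_j$. Fix the first offset at $z$, and let $\Pi_z(\theta)$ be the integral of the weight against $\nu_\theta^{\otimes(n-1)}$. Then $\Pi_z$ is a polynomial on $L^\infty(B_j)$, and
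$$
\kappa_j(x,z)=ng(x+z)\,\Pi_z\{g(x+\cdot)\}.
$$
The derivative $D^l\Pi_z(\theta)[\theta_1,\dots,\theta_l]$ is a sum of at most $n^l$ terms. In each term, $l$ factors $\nu_\theta$ are replaced by signed measures of total variation at most $2|B_j|\|\theta_i\|_\infty$.

Let $\theta$ lie in the convex set $\{1/L\le\theta\le L,\ \int\theta\le1\}$, and let $l\le\ell$. Fix those $l$ offsets and integrate the remaining ones. By (S1.1) and (S1.2), the result is $O(1/k)$ for $j=0$ and $O(e^{-ck_j}/k_j)$ for $j\ge1$. Since $n|B_j|=k_j$, we get $\|D^l\Pi_z(\theta)\|\lesssim b_j/k_j$. The map $x\mapsto g(x+\cdot)$ takes values in that convex set and has bounded $C^p$ norm. The chain rule gives (S1.5).

Next take a Littlewood–Paley decomposition $f=\sum_{i\ge0}f_i$. It satisfies $\|f_i^{(l)}\|_\infty\lesssim2^{i(l-p)}$ for $l\le\ell+1$. For $i\ge1$ we also have $f_i=f_i*\eta_i$, where $\eta_i=2^i\eta(2^i\cdot)$ and $\eta$ is an even Schwartz function with all moments zero.

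Let $\chi\in C^p$ be supported in $\Omega_0$. By Taylor's theorem, its convolution with $\eta_i$ in the variable $x_1$ has $L^1$ norm $O(2^{-ip}\|\chi\|_{C^p})$. Since $\alpha_1=1$, the convolution in $\int\chi(x)(f_i^{(l)}*\eta_i)(\alpha^\top x+y)\,dx$ can be moved onto $\chi$. By (S1.5), the function
$$
F_{i,z}(y)=\int\phi(x)\kappa_j(x,z)f_i(\alpha^\top x+y)\,dx
$$
therefore satisfies
$$
\|F_{i,z}^{(l)}\|_\infty\lesssim2^{i(l-2p)}b_j/|B_j|,\qquad l\le\ell+1 .
$$
For $i=0$ this bound is immediate.

The $j$th term of (S1.3) is $\sum_i\int_{B_j}\{F_{i,z}(\alpha^\top z)-F_{i,z}(0)\}\,dz$. If $2^{i+j}\delta>1$, use the bound with $l=0$. Otherwise expand $F_{i,z}$ at zero to order $\ell$. The terms of orders $1,\dots,\ell$ integrate to zero by (S1.4) and Fubini's theorem. The $j$th term is thus at most
$$
Cb_j\sum_{i\ge0}2^{-2pi}\min\{1,(2^{i+j}\delta)^{\ell+1}\}\lesssim b_j(2^j\delta)^{2p}
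$$
in absolute value. Summing over $j$ proves (c). ∎

#### S1.2 Proof of Lemma 2

Suppose an estimator has mean squared error $O(\sigma^2)$. By Chebyshev's inequality, the coordinatewise median of $2\ell+1$ independent copies has error above $y\sigma$ with probability $O(y^{-2\ell-2})$. Its error therefore has $2\ell$th moment $O(\sigma^{2\ell})$. Each step below uses fresh observations, and the total number of blocks depends only on $d$ and $p$.

Put $r_i=n^{-i/(2d)}$. We construct $\tilde\tau_i$, for $i=0,\dots,d$, with $|\tilde\tau_i|\le L$ and $E|\tilde\tau_i-\tau|^{2\ell}\lesssim r_i^{2\ell}$. Start with $\tilde\tau_0=0$.

Given $\tilde\tau_i$ with $i<d$, compute $\hat V$ for $q=q_0$ using $t=\tilde\tau_i$, $r=r_i$ and $\lambda=n^{-1/(2d)}$. Then $k\asymp\sqrt n\,r_i\ge1$ and $E\delta^{2p}\lesssim r_{i+1}^{2p}$. Lemma 1(b) gives
$$
E|\hat V-V|^2\lesssim n^{-1}+r_{i+1}^{2p}\lesssim r_{i+1}^2 .
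$$
The same bound holds for the error of $\Phi_{\mathrm{Id}}(\hat V)$, since $\Phi_{\mathrm{Id}}$ is Lipschitz. Take the median of independent repetitions and project onto $\{|t|\le L\}$ to obtain $\tilde\tau_{i+1}$.

Set $\tilde\tau=\tilde\tau_d$. One more computation of $\hat V$, with $i=d$ and the given $q$, has mean squared error at most $C_q/n$. A median of independent repetitions gives $\tilde V$.

Finally, the entries of $G_q-q^{-1}\mathrm{Id}$ are $\int(\partial_a^\tau w_l)(\partial_{a'}^\tau w_{l'})/g$. Replace $\tau$ by $\tilde\tau$, and $g$ by a histogram estimator truncated to $[1/L,L]$. With mesh $n^{-1/(d+2)}$, the histogram is $L^1$-consistent uniformly over $\mathcal P$. The resulting $\tilde G$ is bounded, uniformly consistent and at least $q^{-1}\mathrm{Id}$. ∎

#### S1.3 Proof of Theorem 1

Implicit constants in this proof may depend on $q$ and $k$. Let $\mathcal F$ be generated by the first block. Write $\Phi=\Phi_{\tilde G}$ and
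$$
\Xi=n^{-1/2}+|\tilde\tau-\tau|+|\tilde V-V| .
$$
Here $\lambda\asymp n^{-1/(2d)}$. By Lemma 2, $E\Xi^{2\ell}\lesssim n^{-\ell}$ and $E\delta^{2p}\lesssim n^{-\gamma}$. Also $\delta\lesssim\min(1,\Xi)$.

*Bias.* Given $\mathcal F$, the $\hat V^{(j)}$ are independent with a common mean $V+\Delta$. By Lemma 1(c), $|\Delta|\lesssim\delta^{2p}+e^{-c\sqrt n}\lesssim\Xi$. By multilinearity, $E(T^\circ\mid\mathcal F)$ is the Taylor polynomial of $\Phi$ at $\tilde V$, evaluated at $V+\Delta$. Hence
$$
E(T^\circ\mid\mathcal F)=\Phi(V+\Delta)+O(\Xi^{\ell+1})=\tau+O(|\Delta|+\Xi^{\ell+1}).
$$
As $\ell\ge2\gamma$, this gives $|E\hat\tau-\tau|=|ET^\circ-\tau|\lesssim n^{-\gamma}$.

*Linear expansion.* Lemma 1(b) gives $E(|\hat V^{(j)}-\tilde V|^2\mid\mathcal F)\lesssim\Xi^2$. By conditional independence, the $j$th term of (2.2) has second moment $O(n^{-j})$. Expanding the first two terms around $V$ gives
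$$
T^\circ-\tau=D\Phi(V)[\hat V^{(1)}-V]+O_{L^2}(n^{-1}).
$$
Because $V_*=V_1\tau^\top$, the derivative in a direction $V'$ is
$$
D\Phi_G(V)[V']=\Gamma_G(V)\operatorname{vec}(V'_*-V'_1\tau^\top).
$$
Apply Lemma 1(b) to the functions $\phi=-\partial_aw_l$. The leading term of $T^\circ-\tau$ is then the block mean of $\Gamma_{\tilde G}(V)\psi(X_i)\varepsilon_i$. Since $\tilde G$ is consistent and independent of that block, replacing it by $G_q$ costs $o(n^{-1/2})$ in $L^2$, uniformly over $\mathcal P$.

Averaging over the rotations turns the block mean into the full sample mean, up to $O_{L^2}(n^{-1})$. Since $\lambda\to0$ and $nE\delta^{2p}\to0$, we obtain
$$
\limsup_{n\to\infty}\,\sup_{P\in\mathcal P}\,nE\Big|\hat\tau-\tau-\frac1n\sum_i\psi_q(X_i)\varepsilon_i\Big|^2\le\frac{C'_q}k,
$$
where $C_q'$ does not depend on $k$. Take $k=1+2qC'_q$.

*Limit of $\psi_q$.* Let $\mathcal K=\{\chi\in L^2(g):E\{\chi(X)\mid U\}=0\}$. The operators $\partial_a^\tau$ annihilate functions of $\alpha^\top x$. Integration by parts therefore shows that the entries of $\psi$ lie in $\mathcal K$ and that $E\{\psi(X)Z^\top\}=H(V)$.

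These entries, over all $q$, span a dense subspace of $\mathcal K$. Indeed, if $\chi\in\mathcal K$ is orthogonal to all of them, then $\partial_a^\tau\chi=0$ on $\Omega$ in the sense of distributions, for every $a$. The sections $\Omega\cap\{\alpha^\top x=u\}$ are convex, so $\chi$ is a function of $\alpha^\top x$, and hence zero.

Consider the affine set $\mathcal A=\{\chi\in\mathcal K^{d-1}:E(\chi Z^\top)=I_{d-1}\}$. It contains $\chi_*=A^{-1}Z$, and
$$
E|\chi-\chi_*|^2=E|\chi|^2-E|\chi_*|^2,\qquad\chi\in\mathcal A .
\tag{S1.6}
$$
We can approximate $\chi_*$ by finite combinations $\Gamma\psi$ that lie in $\mathcal A$. To do so, take any close finite combination $\chi$ and multiply it by $\{E(\chi Z^\top)\}^{-1}$.

By the Gauss–Markov theorem, $\Gamma_{G_q}(V)$ minimizes $E|\Gamma\psi|^2+|\Gamma|^2/q$ subject to $\Gamma H(V)=I_{d-1}$. Comparing it with a fixed approximating $\Gamma$, padded with zeros, gives $\limsup_qE|\psi_q|^2\le E|\chi_*|^2$. Since $\psi_q\in\mathcal A$, (S1.6) completes the proof. ∎

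#### S1.4 Proofs of Theorems 2 and 3

For bounded $n$, the zero estimator satisfies Theorems 2 and 3(i). We may thus assume that $n$ is large.

*Theorem 2.* The condition $N\le n^{\gamma+1}$ gives $h\ge n^{-(d+1)/(2d)}$. Hence
$$
k\asymp\min\{nh,\ n^{(d+1)/2}h^d\}\ge1,
$$
and Lemma 1 applies. Since $r\ge n^{-1/2}$, Lemma 2 gives $E\delta^{2p}\lesssim h^{2p}$. By Lemma 1(a), $\hat f(u)$ has bias $O(h^p)$ and variance $O(k^{-1}+h^{2p})$, uniformly on $I$. The risk of the average is therefore $O\{h^{2p}+(sk)^{-1}\}$. Finally, $(sk)^{-1}\lesssim h^{2p}$ by (2.3). ∎

*Theorem 3.* Part (i) follows from Theorem 1 with $q=q_0$.

In part (ii), $\sqrt Nn^{-\gamma}\to0$. Let $q\to\infty$ so slowly that $n\ge n_q$ and $C_q\sqrt Nn^{-\gamma}\to0$. This choice does not depend on $P$. Independence across machines gives
$$
NE\Big|\bar\tau-\tau-\frac1N\sum_{i=1}^N\psi_q(X_i)\varepsilon_i\Big|^2\le C_q^2Nn^{-2\gamma}+\frac1q\to0 .
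$$
Replacing $\psi_q(X_i)$ by $A^{-1}Z_i$ changes the sum, normalized by $\sqrt N$, by a term with second moment at most $LE|\psi_q(X)-A^{-1}Z|^2\to0$. The central limit theorem for the vectors $A^{-1}Z_i\varepsilon_i$ finishes the proof. ∎

### S2. Proofs for Section 3

#### S2.1 A family of ridge perturbations

In this section $r=n^{-1/2}$. Fix $K\ge\sqrt n$ and put
$$
D=K^dr^{d-1},\qquad a=c_0K^{-p},
$$
where $c_0\le1/4$ will be chosen later. Until $c_0$, $c_1$ and $C_0$ are chosen, implicit constants do not depend on them.

Let $f_0$ be a fixed smooth, compactly supported function with $f_0(u)=u$ for $|u|\le\sqrt d$. For $t\in[0,r]^{d-1}$, let $P_t$ have index $t$, link $f_0$, the uniform density $g_0$ on $\Omega$, and independent $\mathcal N(0,1)$ errors. Write $E_t$ for expectation under $P_t$, and $\varepsilon_i(t)=Y_i-\alpha(t)^\top X_i$.

For $\omega\in[K,2K]$ and $\varphi\in[0,2\pi]$, put
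$$
\xi=\omega\alpha(t),\qquad c_\xi(x)=\cos(\xi^\top x+\varphi),\qquad
\bar c=\int x_2c_\xi g_0,\qquad b(x)=x_2c_\xi(x)-\bar c .
$$
Let $P_t(a_1,a_2)$ have index $t$, standard normal errors,
$$
\text{link } f_0(u)+a_1\cos(\omega u+\varphi),\qquad\text{and density } g_0(1+a_2b).
$$
These laws belong to $\mathcal P$ for $0\le a_1,a_2\le a$, because $|b|\le2$, $|\xi|\lesssim K$ and $L$ is large. We write $\operatorname{av}$ for the mean over independent uniform $t$, $\omega$ and $\varphi$.

Let $T$ be a Hilbert-valued statistic of $n$ observations with $\operatorname{Var}_PT\le v/n$ on $\mathcal P$, where $v\le K^d$. Let $\mu_t=E_tT$, and let $\mu(a_1,a_2)$ be its mean under $P_t(a_1,a_2)$.

Choose constants $\beta_0,\dots,\beta_d$ such that the difference operator
$$
\mathcal DF=a^{-1}\sum_{i=0}^d\beta_iF(ia/d)
$$
equals $F'(0)$ for every polynomial $F$ of degree at most $d$. We write $\mathcal D_1$ and $\mathcal D_2$ for its action on $a_1$ and $a_2$.

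**Lemma 3.** *Put $S_1=\sum_ic_\xi(X_i)\varepsilon_i(t)$ and $S_2=\sum_ib(X_i)$. For $j,l\in\{0,1\}$, let $\mu_{jl}=E_t\{(T-\mu_t)S_1^jS_2^l\}$. Then*
$$
\|\mathcal D_1\mu(\cdot,0)-\mu_{10}\|+\|\mathcal D_1\mathcal D_2\mu-\mu_{11}\|\lesssim c_0,
\tag{S2.1}
$$
*and, for $0\le a_1,a_2\le a$,*
$$
\operatorname{av}\|\mu(a_1,a_2)-\mu_t\|^2\lesssim a^2v/K .
\tag{S2.2}
$$

*Proof.* The likelihood ratio of the sample with respect to $P_t$ is
$$
\mathcal L(a_1,a_2)=\prod_{i=1}^n\{1+a_2b(X_i)\}\exp\{a_1c_\xi(X_i)\varepsilon_i(t)-a_1^2c_\xi(X_i)^2/2\}.
$$
It is entire in $(a_1,a_2)$. For complex arguments of modulus at most $r$, the identity $E_tb(X)=0$ gives
$$
E_t|\mathcal L|^2\le\{e^{|a_1|^2}(1+4|a_2|^2)\}^n\le e^5 .
$$
By Cauchy's formula, the coefficient of $a_1^ja_2^l$ has $L^2$ norm at most $e^{5/2}n^{(j+l)/2}$. Consequently,
$$
\mu(a_1,a_2)-\mu_t=\sum_{j+l\ge1}\mu_{jl}a_1^ja_2^l,\qquad\|\mu_{jl}\|\lesssim(v/n)^{1/2}n^{(j+l)/2},
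\tag{S2.3}
$$
where $\mu_{10}$, $\mu_{01}$ and $\mu_{11}$ are as in the statement.

Put $\theta=\sqrt n\,a\le c_0/K$. The operator $\mathcal D$ annihilates the powers $0,2,\dots,d$. The two errors in (S2.1) are therefore $O(\sqrt v\,\theta^d)$ and $O(\sqrt{vn}\,\theta^d)$. Both are $O(c_0^dK^{1-d/2})$, which is $O(c_0)$ because $d\ge2$.

For (S2.2), let $T_{(1)}=nE_t(T-\mu_t\mid X_1,Y_1)$. We may assume that $T$ is symmetric in the observations, since symmetrization preserves its means and does not increase its variance. The projections onto single observations are orthogonal, so $E_t\|T_{(1)}\|^2\le n\operatorname{Var}_tT\le v$.

Let $p_t$ be the density of $U_1=\alpha(t)^\top X_1$, which is bounded. Then
$$
\mu_{10}=\int E_t\{T_{(1)}\varepsilon_1(t)\mid U_1=u\}\,p_t(u)\cos(\omega u+\varphi)\,du .
$$
The function multiplying the cosine has squared $L^2$ norm $O(v)$. Plancherel's theorem in $\omega$ gives $\operatorname{av}\|\mu_{10}\|^2\lesssim v/K$. Since $T_{(1)}$ is centered, the same argument applies to $\mu_{01}$, with $X_{12}$ in place of $\varepsilon_1(t)$. The rest of (S2.3) has squared norm $O(vna^4)=O(a^2v/K)$. ∎

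The next lemma shows that $T$ cannot respond to all the frequencies $\xi$ at once. Define
$$
S_\xi=\sum_j\varepsilon_j(t)e^{\mathrm i\xi^\top X_j},\qquad
Q_\xi=\sum_{i\ne j}X_{i2}\,\varepsilon_j(t)e^{\mathrm i\xi^\top(X_i-X_j)} .
$$

**Lemma 4.** *For every measurable family $\pi_\xi$ of linear functionals of norm at most one on the complexified Hilbert space,*
$$
|\operatorname{av}\pi_\xi E_t(TS_\xi)|\lesssim(v/D)^{1/2},\qquad
|\operatorname{av}\pi_\xi E_t(TQ_\xi)|\lesssim(vn/D)^{1/2}.
$$

*Proof.* Both statistics have mean zero under $P_t$, so we may replace $T$ by $T-E_0T$. Let
$$
\mathcal L_t=\prod_i\exp\{\varepsilon_i(0)\,t^\top X_{i*}-(t^\top X_{i*})^2/2\}
$$
be the likelihood ratio of $P_t$ to $P_0$ for the sample. By the Cauchy–Schwarz inequality under $P_0$, it suffices to prove
$$
E_0\|\operatorname{av}\mathcal L_tS_\xi\pi_\xi\|^2\lesssim n/D,\qquad
E_0\|\operatorname{av}\mathcal L_tQ_\xi\pi_\xi\|^2\lesssim n^2/D .
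\tag{S2.4}
$$

We use two facts. First, $(\omega,t)\mapsto\xi$ is one-to-one with Jacobian $\omega^{d-1}$, so $\xi$ has density at most $1/D$. Second, put $\rho(\eta)=(1+|\eta|)^{-(d+1)/2}$. The Bessel function formula for the Fourier transform of $1_\Omega$ shows that this transform is $O(\rho)$. Convolving it with the transform of a smooth, compactly supported function gives
$$
\Big|\int_\Omega F(x)e^{\mathrm i\eta^\top x}dx\Big|\lesssim\rho(\eta),
\tag{S2.5}
$$
uniformly over any family of functions $F$ whose derivatives of each order are uniformly bounded on $2\Omega$.

Write each squared norm in (S2.4) as a double average over $\xi$ and $\xi'$, and expand the sums over observations. The inner products of $\pi_\xi$ and $\pi_{\xi'}$ are at most one in modulus. Each expectation factorizes over the observations, with three kinds of factor.

- An observation occurring in neither summand contributes $E_0\exp\{(t^\top X_*)(t'^\top X_*)\}\le e^{d/n}$. The product of these factors is bounded.
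- An observation occurring in exactly one summand contributes, after its Gaussian error is integrated out, an integral of the form (S2.5) with $\eta=\pm\xi$ or $\pm\xi'$. This is $O(\varkappa)$, where $\varkappa=K^{-(d+1)/2}$.
- An observation occurring in both contributes such an integral with $\eta=\pm\xi\pm\xi'$. This is $O\{\rho(\xi-\xi')\}$, because $|\xi-\xi'|\lesssim K\le|\xi+\xi'|$.

In the last two cases, $F$ is $\exp\{(t^\top x_*)(t'^\top x_*)\}$ times a polynomial of bounded degree with bounded coefficients.

For $Q_\xi$, the two pairs of observations share zero, one or two members. With $\rho=\rho(\xi-\xi')$, the total is at most
$$
C(n^4\varkappa^4+n^3\varkappa^2\rho+n^2\rho^2)\lesssim n^4\varkappa^4+n^2\rho^2 .
$$
The function $\rho^2$ is integrable on $\mathbb R^d$, so its average is $O(1/D)$. Moreover, $n^2\varkappa^4\le K^{2-2d}\le1/D$. This proves the second bound.

For $S_\xi$, the terms with distinct observations contribute $O(n^2\varkappa^2)$. This is $O(n/D)$, because
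$$
n\varkappa^2D=n^{(3-d)/2}/K\le1 .
\tag{S2.6}
$$
The remaining terms sum to
$$
nE_0\big\|\operatorname{av}\mathcal L_t\,\{\varepsilon_1(0)-t^\top X_{1*}\}\,e^{\mathrm i\xi^\top X_1}\pi_\xi\big\|^2 .
$$
The integrand is nonnegative and is defined for every value of $X_1$ in $\mathbb R^d$. We may therefore replace the density of $X_1$ by a smooth, compactly supported majorant. On expanding again, the factor of the first observation becomes $O\{(1+|\xi-\xi'|)^{-d-1}\}$. Its average is $O(1/D)$, which proves the first bound. ∎

#### S2.2 Proof of Theorem 5

Take $C_0\ge1$. Then $K\ge\sqrt n$, $v\le K^d$ and $D=C_0^dvn$. Let $\mathfrak b$ be the supremum in the theorem, and put $\pi_t=D\Psi(\mu_t)$.

All the laws $P_t(a_1,a_2)$ have index $t$. Hence $|\mathcal D_1\mathcal D_2\Psi(\mu)|\lesssim\mathfrak b/a^2$. On the other hand,
$$
\Psi(\mu)=\Psi(\mu_t)+\pi_t(\mu-\mu_t)+O(\Lambda\|\mu-\mu_t\|^2).
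$$
Applying $\mathcal D_1\mathcal D_2$ and Lemma 3 gives
$$
\operatorname{av}\pi_t\mu_{11}\le C\big(\mathfrak b/a^2+c_0+\Lambda v/K\big).
\tag{S2.7}
$$

We now bound the left side from below. The mean of $c_\xi(x)c_\xi(x')$ over $\varphi$ is $\frac12\cos\{\xi^\top(x-x')\}$. The mean of $S_1S_2+n\bar cS_1$ over $\varphi$ is therefore
$$
\frac12\sum_iX_{i2}\varepsilon_i(t)+\frac12\operatorname{Re}Q_\xi .
$$
The first sum is the score for $t_1$ in the family $P_t$. Since $t\mapsto\mathcal L_t$ is smooth in $L^2(P_0)$, its covariance with $T$ is $\partial\mu_t/\partial t_1$. It follows that
$$
\operatorname{av}\pi_t\mu_{11}
=\frac12\operatorname{av}\frac{\partial\Psi(\mu_t)}{\partial t_1}
+\frac12\operatorname{Re}\operatorname{av}\pi_tE_t(TQ_\xi)
-\operatorname{av}\,n\bar c\,\pi_t\mu_{10}.
$$
We have $|\Psi(\mu_t)-t_1|\le\mathfrak b$. Integration over $t_1\in[0,r]$ shows that the first term is at least $\frac12-\mathfrak b/r$. By Lemma 4, the second term is $O\{(vn/D)^{1/2}\}=O(C_0^{-d/2})$. By (S2.3) and (S2.5), the third is $O(n\varkappa\sqrt v)$, which is also $O(C_0^{-d/2})$ by (S2.6).

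Since $a^2\le r$, comparison with (S2.7) yields
$$
\tfrac12\le C\big(\mathfrak b/a^2+c_0+c_1+C_0^{-d/2}\big).
$$
Choose $c_0$ and $c_1$ small and $C_0$ large. Then $\mathfrak b\gtrsim a^2\asymp K^{-2p}$. ∎

#### S2.3 Proofs of Theorems 4 and 6

Given an average $\bar T$, apply all $s$ local rules to one sample of size $n$, integrate out their randomization, and take their mean. The resulting statistic $T$ satisfies, by Jensen's inequality,
$$
E_PT=E_P\bar T,\qquad\operatorname{Var}_PT\le\frac1s\sum_j\operatorname{Var}_PT_j=s\operatorname{Var}_P\bar T .
\tag{S2.8}
$$
If $\bar T$ has worst-case risk $\mathcal R<\infty$, then $T$ has bias at most $\sqrt{\mathcal R}$ and variance at most $N\mathcal R/n$.

*Theorem 4.* For univariate regression over a Hölder ball of order $p$, with Gaussian errors and a design density bounded above and below on $I$, the minimax squared $L^2(I)$ risk has order $N^{-2p/(2p+1)}$ (Stone, 1982). Applied with $\tau=0$ and links in a small Hölder ball around $f_0$, this gives the first term. It dominates the second unless $N\ge n^{p+1/2}$, which we now assume.

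Take $K=(Nn^{(d-1)/2})^{1/(2p+d)}$. Then $K\ge\sqrt n$ and $D=NK^{-2p}$. We may assume $\mathcal R\le K^{-2p}$, so that $v=N\mathcal R\le D\le K^d$.

Applied to the true link of $P_t(a_1,0)$, the operator $\mathcal D_1$ returns $\cos(\omega\,\cdot+\varphi)$. Hence (S2.1) gives
$$
\|\mu_{10}-\cos(\omega\,\cdot+\varphi)\|_{L^2(I)}\lesssim\sqrt{\mathcal R}/a+c_0 .
$$
Combining the phases $0$ and $3\pi/2$ gives the same bound for $\|E_t(TS_\xi)-e_\omega\|$, where $e_\omega(u)=e^{\mathrm i\omega u}$ has norm one. Apply Lemma 4 with $\pi_\xi=\langle\cdot,e_\omega\rangle$ to obtain
$$
1\lesssim\sqrt{\mathcal R}/a+c_0+(N\mathcal R/D)^{1/2}=(c_0^{-1}+1)K^p\sqrt{\mathcal R}+c_0 .
$$
For small $c_0$, this gives $\mathcal R\gtrsim K^{-2p}$. ∎

*Theorem 6.* For part (i), consider $P_t$ at $t=0$ and at $t=(N^{-1/2},0,\dots,0)^\top$. The two laws of the pooled sample have Kullback–Leibler divergence at most $1/2$, so Le Cam's two-point bound gives $\mathcal R\gtrsim1/N$. Thus $v=\max(1,N\mathcal R)\lesssim N\mathcal R$.

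Apply Theorem 5 to the statistic in (S2.8), with $\Psi$ the first coordinate and $\Lambda=0$. It gives
$$
\mathcal R\gtrsim\big(N\mathcal R\,n^{(d+1)/2}\big)^{-4p/d}.
$$
Solving for $\mathcal R$ yields $N\mathcal R\gtrsim(N/n^{2\gamma})^{d/(4p+d)}$, which proves (i).

For part (ii), apply Theorem 5 to $\Lambda T$ and the first coordinate of $\Psi(\cdot/\Lambda)$, with $v=\Lambda^3$. Its hypothesis holds for large $n$. Hence some $P\in\mathcal P$ satisfies $|\Psi(E_P\bar T)-\tau|\ge c_\Lambda n^{-\gamma}$. Under the same law,
$$
E_P|\Psi(\bar T)-\Psi(E_P\bar T)|^2\le\Lambda^3/N .
$$
Since $\sqrt Nn^{-\gamma}\to\infty$, Chebyshev's inequality proves (ii). ∎

*Proof of Remark 1.* In Section S2.2, replace the target $t_1$ by $t_1/|\alpha(t)|$. Its derivative in $t_1$ is at least $d^{-3/2}$ on $[0,r]^{d-1}$, so only constants change there and in the two-point bound. In the proof of Theorem 4, the perturbation of the link has frequency $|\xi|$ rather than $\omega$, and we take $\pi_\xi=\langle\cdot,e_{|\xi|}\rangle$. ∎

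## References

Chen, X., W. Jing, W. Liu, and Y. Zhang (2024). Distributed estimation and inference for semiparametric binary response models. *The Annals of Statistics 52*, 922–947.

Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *The Annals of Statistics 51*, 1510–1533.

Gaïffas, S. and G. Lecué (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics 1*, 538–573.

Hristache, M., A. Juditsky, and V. Spokoiny (2001). Direct estimation of the index coefficient in a single-index model. *The Annals of Statistics 29*, 595–623.

Jiang, R. and Y. Peng (2023). A short note on fitting a single-index model with massive data. *Statistical Theory and Related Fields 7*, 49–60.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

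Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *The Annals of Statistics 23*, 824–835.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica 62*, 1349–1382.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Powell, J. L., J. H. Stock, and T. M. Stoker (1989). Semiparametric estimation of index coefficients. *Econometrica 57*, 1403–1430.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics 3*, 1305–1321.

Shang, Z. and G. Cheng (2017). Computational limits of a distributed algorithm for smoothing spline. *Journal of Machine Learning Research 18*(108), 1–37.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics 10*, 1040–1053.

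Wang, L., F. Zhang, and H. Liang (in press). Distributed learning of single-index model with differential privacy and massive data. *Statistica Sinica*. doi:10.5705/ss.202025.0406.

Zhang, Y., J. C. Duchi, and M. J. Wainwright (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research 14*, 3321–3363.

Zhao, T., G. Cheng, and H. Liu (2016). A partially linear framework for massive heterogeneous data. *The Annals of Statistics 44*, 1400–1437.
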